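\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Weakly Submodular Maximization subject to a $p$-System Constraint:\\ The Optimal Dependence on the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gatmiry and Gomez-Rodriguez proved that the standard greedy algorithm maximizes a nondecreasing weakly submodular function over a matroid of rank $r$ to within a factor of order $1/\sqrt r$. On matroids, randomized algorithms avoid this loss. In this paper, we ask whether it can also be avoided on $p$-systems, where the greedy bound remains valid and where submodular functions admit the factor $1/(p+1)$. We show that it cannot: for every fixed $p>1$ and every fixed submodularity ratio $\gamma<1$, the best factor achievable with polynomially many oracle queries is $\Theta(\sqrt{\log r/r})$. We first give a randomized polynomial time algorithm with factor $\Omega(\gamma\sqrt{\log r/(pr)})$ whenever $r$ exceeds a polynomial in $p/\gamma$. Its analysis rests on a sharp threshold property of weakly submodular functions, which we derive from global hypercontractivity. Then, we show that improving on this factor requires $n^{\Omega(\log r)}$ queries on $n$ items. For $p\ge2$ and $\gamma\le1/2$, the two bounds agree up to an absolute constant.
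\end{abstract}

\section{Introduction}

Guarantees for maximizing a nondecreasing submodular function are known to survive two kinds of relaxation. The first one concerns the constraint. In a matroid, all maximal independent subsets of a given set have the same size. In a $p$-system, their sizes may differ by a factor $p$. This class includes intersections of $p$ matroids and, for $p=3$, the planar subgraphs of a graph. When a matroid is replaced by a $p$-system, the approximation factor of the standard greedy algorithm only changes from $1/2$ to $1/(p+1)$~\cite{fisher,calinescu}.

The second relaxation concerns the objective, which is only required to have submodularity ratio $\gamma>0$~\cite{das}. Under a cardinality constraint, the greedy algorithm then achieves $1-e^{-\gamma}$, which is optimal~\cite{das,harshaw}. Under a matroid constraint of rank $r$, Gatmiry and Gomez-Rodriguez~\cite{gatmiry} proved that it achieves $0.4\gamma^2/(\sqrt{\gamma r}+1)$. Very recently, Feldman and Ward~\cite{feldmanward} showed that its factor does tend to zero, and Zhang et al.~\cite{zhang} showed that $1/\sqrt r$ is the correct order for every fixed $\gamma<1$. However, these negative results concern one algorithm. Chen et al.~\cite{chen} obtained the factor $(1+1/\gamma)^{-2}$ on every matroid by randomization, and Fu et al.~\cite{fu} improved it to a factor that tends to $1-1/e$ as $\gamma\to1$.

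Each relaxation alone thus costs a constant. Moreover, the argument of~\cite{gatmiry} has a feature that the later, stronger guarantees lack: it can be carried out by counting the optimal items that a partial solution blocks, without exchanging items between bases. Hence, it tolerates both relaxations at once. This raises the question of whether its dependence on the rank is the true cost of combining them. We show that it is, up to a factor $\sqrt{\log r}$ that can be gained and no more. Our contributions are the following:
\begin{itemize}
\item[(i)] We give a randomized polynomial time algorithm with approximation factor $\Omega(\gamma\sqrt{\log r/(pr)})$ on $p$-systems of large rank $r$ (Theorem~\ref{thm:alg}). This improves by $\sqrt{\log r/\gamma}$ on the bound that the argument of~\cite{gatmiry} gives for the greedy algorithm.
\item[(ii)] We show that, for $p\ge2$ and $\gamma\le1/2$, this factor is optimal in all three parameters (Corollary~\ref{cor:tight}). Its dependence on $r$ is optimal for every $p>1$ and $\gamma<1$ (Theorem~\ref{thm:hard}). For example, there is no efficient constant factor approximation for $p=1.01$ and $\gamma=0.99$.
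\item[(iii)] We show that the exponent $1/2$ is also optimal for explicitly given instances, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:np}).
\end{itemize}
To the best of our knowledge, the only hardness results previously available for this problem are those inherited from cardinality constraints~\cite{harshaw} and from submodular objectives~\cite{fhk}, which do not depend on the rank. Throughout, we assume nothing about the objective beyond monotonicity and its submodularity ratio. Stronger assumptions, such as bounded generalized curvature or two-sided weak submodularity, are studied in~\cite{gatmiry,thiery}.

\xhdr{Notation} The ground set $V$ has $n$ items, and $S+v$ stands for $S\cup\{v\}$. The objective $F:2^V\to\mathbb R$ is nondecreasing with $F(\emptyset)=0$, and its marginal gains are $\rho_v(S)=F(S+v)-F(S)$. For $y\in\mathbb R^V$, we write $y(S)=\sum_{v\in S}y_v$.

\section{Preliminaries}

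In this section, we recall the definitions of $p$-systems and weakly submodular functions, and collect the elementary facts that we need about them.

\begin{definition}
Let $\I\subseteq2^V$ be a nonempty family closed under taking subsets, whose members are called independent. A base of $Y\subseteq V$ is a maximal independent subset of $Y$. For $p\ge1$, the pair $(V,\I)$ is a $p$-system if $|B|\le p|B'|$ whenever $B$ and $B'$ are bases of the same set. Its rank is the largest size of an independent set.
\end{definition}
Matroids are exactly the $1$-systems. We assume that all singletons are independent, since other items can be deleted. The span of $S\in\I$ is $\spn(S)=S\cup\{v:S+v\notin\I\}$. It grows with $S$, and $\spn(\emptyset)=\emptyset$. Since $S$ is a base of its span,
\begin{equation}\label{eq:span}
|T\cap\spn(S)|\le p|S|\qquad\text{for all }S,T\in\I.
\end{equation}

\begin{definition}
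For $0<\gamma\le1$, the function $F$ is $\gamma$-weakly submodular if
\[
\sum_{v\in T}\rho_v(S)\ge\gamma\,\big(F(S\cup T)-F(S)\big)\qquad\text{for all }S,T\subseteq V.
\]
\end{definition}

\begin{proposition}\label{prop:basic}
If $F$ is $\gamma$-weakly submodular, then so is $\min\{F,L\}$ for every $L>0$. Moreover, for $A\subseteq B\subseteq V$ and $v\in V$,
\begin{equation}\label{eq:jump}
\rho_v(B)\le\frac1\gamma\Big(\rho_v(A)+\sum_{u\in B\setminus A}\rho_u(A)\Big).
\end{equation}
\end{proposition}
\begin{proof}
Fix $S$ and $T$. If $F(S+v)\ge L$ for some $v\in T$, the truncated gain of $v$ alone equals that of $T$. Otherwise, truncation leaves the gains of the single items unchanged and does not increase the gain of $T$. For Eq.~\ref{eq:jump}, use $\rho_v(B)\le F(B+v)-F(A)$ and apply the definition at $A$.
\end{proof}

We consider the problem of maximizing $F(S)$ over $S\in\I$, where $F$ is $\gamma$-weakly submodular and $(V,\I)$ is a $p$-system of rank at most $r\le n$. We fix an optimal set $O$ and write $\OPT=F(O)$. An algorithm is given $p$, $\gamma$ and $r$, accesses $F$ and $\I$ through value and independence oracles, and must return an independent set. Operations on real numbers have unit cost.

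\section{Approximation Guarantees}

In this section, we first record what the standard greedy algorithm achieves on $p$-systems. Then, we present an algorithm with a better guarantee.

\subsection{The standard greedy algorithm}

The greedy algorithm starts from $S=\emptyset$ and, while $\spn(S)\ne V$, adds an item outside $\spn(S)$ of largest marginal gain. The following bound serves as our baseline. Its proof adapts that of~\cite{gatmiry}, where Eq.~\ref{eq:jump} is used in the same way.

\begin{proposition}\label{prop:greedy}
Let $P=\lceil p\rceil$. The greedy algorithm returns a set $S$ with
\[
F(S)\ge\frac{\gamma^2}{\gamma^2+P+2\sqrt{\gamma Pr}}\,\OPT.
\]
\end{proposition}
\begin{proof}
Let $S_0,\dots,S_\ell=S$ be the successive sets, $g_i=F(S_i)-F(S_{i-1})$ and $g_{\ell+1}=0$. Fix $t\le\ell$ and order $O\cap\spn(S_t)$ by the step at which its items enter the span. By Eq.~\ref{eq:span}, the $j$-th item lies outside $\spn(S_{i-1})$ for $i=\lceil j/P\rceil\le t$. So do all items of $S_t\setminus S_{i-1}$. By Eq.~\ref{eq:jump}, the gain of the $j$-th item at $S_t$ is therefore at most $(t+1)g_i/\gamma$. The items of $O\setminus\spn(S_t)$ have gain at most $g_{t+1}$. Hence,
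\[
\gamma\,(\OPT-F(S))\le\sum_{v\in O}\rho_v(S_t)\le rg_{t+1}+\frac{P(t+1)}{\gamma}F(S).
\]
To conclude, let $T=\lceil\sqrt{\gamma r/P}\rceil$ and choose $t\le\min\{\ell,T-1\}$ with $g_{t+1}\le F(S)/T$.
\end{proof}

\subsection{An algorithm with the optimal factor}

Our main algorithmic result is the following.

\begin{theorem}\label{thm:alg}
There are absolute constants $c,C>0$ and a randomized polynomial time algorithm that, whenever $r\ge(2p/\gamma)^C$, returns with probability at least $1/2$ an independent set $S$ such that
\[
F(S)\ge c\,\gamma\sqrt{\frac{\log r}{pr}}\;\OPT.
\]
\end{theorem}

The idea is as follows. Suppose that a vector $y$ satisfies Eq.~\ref{eq:span} in place of the indicator vector of $T$, and that $y(V)\le r$. Sample each item $v$ with probability about $qy_v$, and discard the items that violate independence. About $qr$ items are kept, and they block a mass of at most about $pqr$. As a result, discarding raises the probability of an event by a factor of at most $e^{O(pq^2r)}$. We can thus afford $pq^2r\approx\log r$, provided that the full sample has low value only with polynomially small probability. This is false in general, but it becomes true once we add a small, greedily chosen \emph{seed} to the sample. Finally, we do not need a suitable $y$ in advance, because a failed attempt is likely to reveal an inequality that separates $y$ from $\mathbf 1_O$.

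\xhdr{Parameters} Let $\omega$ satisfy $\OPT/2\le\omega\le\OPT$. If $\mu$ is the largest value of a singleton, then $\mu\le\OPT\le r\mu/\gamma$. So we may assume that $\mu>0$, try the values $\omega=2^i\mu$ in this range, and keep the best output. Define
\[
d=\Big\lfloor\frac{\log_2r}{120}\Big\rfloor,\qquad q=\sqrt{\frac{d}{2000\,pr}},\qquad\tau=\frac{\gamma q\omega}{100},\qquad M=2^{13d},\qquad\delta=2e^{-d/12}.
\]
We have $(2p/\gamma)^C\le r<2^{120(d+1)}$. By taking $C$ large, we may therefore assume that $d$ exceeds any given absolute constant and that any given power of $2p/\gamma$ is at most $e^{d/100}$. We use this convention a finite number of times, with constants and exponents that do not depend on $C$. In particular,
\begin{equation}\label{eq:scales}
pq\le2^{-59d}\qquad\text{and}\qquad qr\ge2^{59d}.
\end{equation}
We call a set \emph{good} if it is independent and its value is at least $\tau/2$.

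\xhdr{Cuts} The algorithm maintains a vector in $Q=\{y\in[0,1]^V:y(V)\le r\}$. Given $y\in Q$, we use two kinds of cuts:
\begin{itemize}
\item A set $S\in\I$ is a \emph{span cut} if $y(\spn(S))>2p|S|$. Its half-space is $\{z:z(\spn(S))\le p|S|\}$.
\item A set $X\subseteq V$ is a \emph{value cut} if $F(X)\le\omega/2$ and $\sum_vy_v\min\{\rho_v(X),\omega\}<\gamma\omega/4$. Its half-space is $\{z:\sum_vz_v\min\{\rho_v(X),\omega\}\ge\gamma\omega/2\}$.
\end{itemize}

\xhdr{Samples and seeds} Give each item $v$ an independent exponential arrival time of rate $y_v$, and let $R_s$ be the set of items that arrive by time $s$. For a seed $Z\in\I$, let
\[
N=V\setminus\spn(Z)\qquad\text{and}\qquad X_s=Z\cup(R_s\cap N).
\]
The set $X_s$ need not be independent. We choose the seed by means of the smoothed objective
\[
\Psi(Z)=\sum_{j=1}^M\E f(Z\cup R_{s_j}),\qquad\text{where}\quad f=\frac{\min\{F,2\tau\}}{\tau}\quad\text{and}\quad s_j=q\Big(1+\frac{2j}{M}\Big).
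\]
The procedure is given in Algorithm~\ref{alg:main}. Each round estimates at most $n^2$ gains $\Psi(Z+v)-\Psi(Z)$, and each gain is the mean of a random variable in $[0,2M]$. We use $O(M^4\log n)$ fresh samples per estimate. By Hoeffding's inequality, all estimates in a round are then accurate to within $1/M$ with probability at least $9/10$. Since $M$ and $1/\gamma$ are at most $r$, the running time is polynomial.

\begin{algorithm}[t]
\caption{Seeded sampling with cuts}\label{alg:main}
\begin{algorithmic}[1]
\STATE $y\leftarrow0$
\FOR{$\lceil200nr/\gamma^2\rceil$ rounds}
\STATE $Z\leftarrow\emptyset$
\WHILE{$|Z|<2M^2$ and the estimate of $\Psi(Z+v)-\Psi(Z)$ is at least $2/M$ for some $v\notin\spn(Z)$}
\STATE $Z\leftarrow Z+v$
\ENDWHILE
\STATE Draw fresh arrival times and, independently, a uniform $s\in[0,q]$
\STATE $S\leftarrow Z$; scan $R_{3q}$ in any order, adding to $S$ each item that keeps it independent
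\STATE If $S$, a singleton, or a set $Z+v$ with $v\notin\spn(Z)$ is good, {\bf return} it
\IF{$Z$ or $S$ is a span cut, or $X_s$ is a value cut}
\STATE Project $y$ onto the half-space of one such cut and then onto $Q$, in the Euclidean norm
\ENDIF
\ENDFOR
\STATE {\bf return} $\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix $y\in Q$. We say that a seed $Z\in\I$ is \emph{regular} if:
\begin{itemize}
\item[(a)] $|Z|\le2M^2$ and $y(\spn(Z))\le4pM^2$;
\item[(b)] $F(\{v\})<\tau/2$ for all $v\in V$, and $F(Z+v)<\tau/2$ for all $v\in N$;
\item[(c)] $\Psi(Z+v)-\Psi(Z)\le3/M$ for all $v\in N$.
\end{itemize}
We rely on two key Lemmas, proven in Appendices~\ref{app:growth} and~\ref{app:threshold}. The first gives the sample a small probability of having high value. The second shows that tripling the sampling time turns this into a probability close to one.

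\begin{lemma}\label{lem:growth}
Let $Z$ be regular. Suppose that, for $s$ uniform in $[0,q]$, the set $X_s$ is a value cut with probability at most $1/4$. Then, $\PP(F(X_q)\ge2\tau)>\delta$.
\end{lemma}

\begin{lemma}\label{lem:threshold}
Let $Z$ be regular. If $\PP(F(X_q)\ge2\tau)>\delta$, then $\PP(F(X_{3q})<\tau/2)\le4\delta$.
\end{lemma}

First, we show that every round returns a good set or finds a cut with probability at least $1/5$, whatever the past. Suppose that the estimates of the round are accurate. Then, each item added to $Z$ raises $\Psi\in[0,2M]$ by at least $1/M$. So, if the loop ends with $|Z|=2M^2$, all remaining gains are zero; otherwise, they are at most $3/M$. In both cases, (c) holds. Now, fix $Z$. If (a) fails, then $Z$ is a span cut, and if (b) fails, the round returns a good set. If the hypothesis of Lemma~\ref{lem:growth} on value cuts fails, the round succeeds with probability at least $1/4$. In the remaining case, the two Lemmas give $\PP(F(X_{3q})<\tau/2)\le4\delta$.

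To transfer this bound to $S$, let $x_v=1-e^{-3qy_v}$ and let $A\supseteq Z$ be independent. If $S=A$, then $R_{3q}$ contains $A\setminus Z$. Moreover, it contains no item outside $\spn(A)$, since the scan would have accepted such an item. As $A\setminus Z\subseteq N$, it follows that
\begin{equation}\label{eq:density}
\PP(S=A)\le e^{-3q\,y(V\setminus\spn(A))}\prod_{v\in A\setminus Z}x_v\le e^{3q\,y(\spn(A))}\,\PP(X_{3q}=A).
\end{equation}
If $|A|\le13qr$ and $A$ is not a span cut, the last exponent is at most $78pq^2r\le d/24$. In addition, $|Z|\le qr$ by Eq.~\ref{eq:scales} and $\E|R_{3q}|\le3qr$, so $\PP(|S|>13qr)\le1/4$ by Markov's inequality. Summing Eq.~\ref{eq:density}, we obtain
\[
\PP(S\text{ is neither good nor a span cut})\le\frac14+4\delta e^{d/24}\le\frac12.
\]
Thus, the round succeeds with probability at least $\frac9{10}\cdot\frac14>\frac15$.

Second, we bound the number of updates of $y$. The vector $\mathbf 1_O$ belongs to $Q$. It lies in the half-space of every span cut by Eq.~\ref{eq:span}. It also lies in that of every value cut $X$, because
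\[
\sum_{v\in O}\min\{\rho_v(X),\omega\}\ge\min\{\gamma(\OPT-F(X)),\omega\}\ge\gamma\omega/2.
\]
On the other hand, the distance from $y$ to the half-space of a cut is at least $\gamma/(4\sqrt n)$; for span cuts, note that $\emptyset$ is never one. Projecting onto a closed convex set that contains $\mathbf 1_O$ lowers $\|y-\mathbf 1_O\|^2$ by at least the square of the distance moved. Initially, $\|y-\mathbf 1_O\|^2\le r$. Hence, there are at most $16nr/\gamma^2$ updates.

Without a limit on the number of rounds, the algorithm would therefore return a good set after at most $5(16nr/\gamma^2+1)$ rounds in expectation. By Markov's inequality, it does so within the limit with probability at least $1/2$. A good set has value at least $\tau/2\ge\gamma q\,\OPT/400$, which is the claimed bound.
\end{proof}

\xhdr{Remarks} Since matroids are $p$-systems, the instances of Zhang et al.~\cite{zhang} show that, for fixed $p$ and $\gamma<1$, the greedy algorithm cannot match Theorem~\ref{thm:alg}. The theorem is an asymptotic statement, and we have made no attempt to obtain practical constants. Several of its ingredients come from earlier work:
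\begin{itemize}
\item[(i)] The outer loop follows the round-or-cut approach~\cite{carr}, with the projection method of~\cite{agmon}. The value cuts are a weakly submodular version of the inequalities of Nemhauser and Wolsey~\cite{nemhauser}.
\item[(ii)] Collecting items of large expected marginal gain is reminiscent of the approximation of submodular functions by juntas~\cite{juntas}.
\item[(iii)] Lemma~\ref{lem:threshold} follows the principle that a monotone property has a sharp threshold unless a small set boosts its probability~\cite{friedgut,kllm}. Weak submodularity makes this principle algorithmic: if a small set gives a boost, then so does one of its items, and we can find that item. The usual concentration bounds for submodular functions rely on a self-bounding property~\cite{vondrak}, which is not available here.
\end{itemize}

\section{Hardness of Approximation}

In this section, we show that Theorem~\ref{thm:alg} cannot be improved. Our instances consist of $m\ge2$ copies of a set $U$. We let $V=\{1,\dots,m\}\times U$ and, for $S\subseteq V$, we write $S_j=\{u:(j,u)\in S\}$. The constraint asks for a hard problem to be solved in just one copy, which keeps it close to a matroid. The objective is governed by the copy with the fewest items, so the hard problem cannot be avoided.

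\begin{proposition}\label{prop:system}
Let $k,b$ be positive integers with $b\le(p-1)(m-1)k$. Let $\G\subseteq2^U$ be closed under taking subsets and contain all sets of size at most $k$. Then,
\[
\I(\G)=\{S\subseteq V:\ |S_j|\le b\text{ for all }j,\text{ and }S_j\in\G\text{ for some }j\}
\]
defines a $p$-system of rank at most $mb$.
\end{proposition}
\begin{proof}
Closure under subsets and the bound on the rank are clear. Fix $Y\subseteq V$ and let $b_j=\min\{b,|Y_j|\}$, so that every independent subset of $Y$ has size at most $\sum_jb_j$. Let $S$ be a base of $Y$ and choose $i$ with $S_i\in\G$. By maximality, $|S_j|=b_j$ for all $j\ne i$. If $b_j\le k$ for some $j\ne i$, then $S_j\in\G$, and maximality gives $|S_i|=b_i$ as well. Otherwise, $|S|\ge(m-1)k$, and thus $\sum_jb_j\le|S|+b\le p|S|$.
\end{proof}

\begin{proposition}\label{prop:softmin}
Let $0<\gamma<1$, $\beta=1-\gamma$, $\kappa=2\gamma/(1+\gamma)$ and $k\ge0$. Define
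\[
H(S)=-\ln\Big(\frac1m\sum_{j=1}^me^{-\beta|S_j|}\Big)\qquad\text{and}\qquad F(S)=\kappa H(S)+(1-\kappa)\max\{H(S)-2\beta k,0\}.
\]
Then, $H$ and $F$ are nondecreasing, vanish at $\emptyset$ and are $\gamma$-weakly submodular. Moreover,
\begin{equation}\label{eq:softmin}
\beta\min_j|S_j|\le H(S)\le\beta\min_j|S_j|+\ln m.
\end{equation}
\end{proposition}
\begin{proof}
Only weak submodularity needs an argument. Let $S$ and $T$ be disjoint, and let $w$ be the probability vector proportional to $(e^{-\beta|S_j|})_j$. By Jensen's inequality,
\[
H(S\cup T)-H(S)=-\ln\sum_jw_je^{-\beta|T_j|}\le\beta\sum_jw_j|T_j|.
\]
For an item $v\notin S$ in copy $j$,
\[
H(S+v)-H(S)=-\ln\big(1-w_j(1-e^{-\beta})\big)\ge w_j(1-e^{-\beta})\ge(1-\beta/2)\,\beta w_j.
\]
Hence, $H$ is $\frac{1+\gamma}2$-weakly submodular. Every increment of $F$ lies between $\kappa$ and $1$ times the corresponding increment of $H$, and $\kappa\frac{1+\gamma}2=\gamma$.
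\end{proof}

\subsection{Oracle instances}

\begin{theorem}\label{thm:hard}
Let $p>1$ and $0<\gamma<1$, and let $k,r,n$ be positive integers with
\[
k\ge\frac{\ln r}{1-\gamma},\qquad r\ge k\max\Big\{p-1,\frac{225}{p-1}\Big\},\qquad n\ge4r^2.
\]
For every randomized algorithm that makes at most $n^{k/4}$ independence queries and any number of value queries, there is an instance with at most $n$ items and rank at most $r$ on which its output $S$ satisfies
\[
\E F(S)\le\Big(30\gamma\sqrt{\frac{k}{(p-1)r}}+n^{-k/4}\Big)\OPT.
\]
\end{theorem}
\begin{proof}
Let $x=\sqrt{r/((p-1)k)}\ge1$, $m=\lceil x\rceil+1\le3x$ and $b=\lfloor r/m\rfloor$. Then, $b\le r/x=(p-1)kx\le(p-1)(m-1)k$, as Proposition~\ref{prop:system} requires. Moreover, $r/m\ge\frac13\sqrt{(p-1)kr}\ge5k$. Therefore, $m\le r$ and
\begin{equation}\label{eq:gap}
b-2k\ge\frac rm-3k\ge\frac2{15}\sqrt{(p-1)kr}.
\end{equation}
Take $|U|=\lfloor n/m\rfloor$ and the function $F$ of Proposition~\ref{prop:softmin}. Let $\G_0$ consist of the subsets of $U$ of size at most $k$. For a uniformly random $B\subseteq U$ of size $b$, let $\G_B=\G_0\cup2^B$. Both $\I(\G_0)$ and $\I(\G_B)$ are $p$-systems of rank at most $r$.

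Since $\ln m\le\beta k$, Eq.~\ref{eq:softmin} shows that every $S\in\I(\G_0)$ has $H(S)\le2\beta k$, and hence $F(S)\le4\gamma\beta k$. In contrast, $\I(\G_B)$ contains $\{1,\dots,m\}\times B$, which is optimal and whose value is at least $\beta(b-2k)$. By Eq.~\ref{eq:gap}, the ratio of these two bounds is at most $30\gamma\sqrt{k/((p-1)r)}$.

The two systems disagree on a set $S$ only if some $S_j$ has more than $k$ items and is contained in $B$. As $b/|U|\le2r/n\le n^{-1/2}$, for a fixed $S$ this has probability at most $m\,n^{-(k+1)/2}\le n^{-k/2}$. Now, fix the random choices of the algorithm and run it on $\I(\G_0)$. With probability at least $1-n^{-k/4}$ over $B$, all its queries have the same answers in $\I(\G_B)$. In that case, it returns the same set on both instances, and this set belongs to $\I(\G_0)$. The value $\OPT$ does not depend on $B$, so averaging yields a set $B$ with the claimed property.
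\end{proof}

Combining Theorems~\ref{thm:alg} and~\ref{thm:hard}, with $k=\lceil2\ln r\rceil$ for the first statement and $k=\lceil\ln r/(1-\gamma)\rceil$ for the second, answers our question.

\begin{corollary}\label{cor:tight}
For $p\ge2$, $\gamma\le1/2$ and $r\ge(2p/\gamma)^C$, an approximation factor of order
\[
\gamma\sqrt{\frac{\log r}{pr}}
\]
is achievable in polynomial time, and no algorithm with $n^{(\ln r)/2}$ queries improves on it by more than an absolute constant. For every fixed $p>1$ and $0<\gamma<1$, the best factor achievable with polynomially many queries is $\Theta(\sqrt{\log r/r})$.
\end{corollary}

\subsection{Explicit instances}

The same construction applies when nothing is hidden from the algorithm. We use the theorem of Zuckerman~\cite{zuckerman} that, for every $\varepsilon>0$, it is NP-hard to approximate the maximum stable set of a graph with $\nu$ vertices within a factor $\nu^{-1+\varepsilon}$.

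\begin{theorem}\label{thm:np}
Fix rational $p>1$ and $0<\gamma<1$, and let $0<\varepsilon<1/2$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial time algorithm achieves the factor $n^{-1/2+\varepsilon}$, and hence none achieves $r^{-1/2+\varepsilon}$, even if the objective and the $p$-system are given explicitly.
\end{theorem}
\begin{proof}
Let $\G$ be the family of stable sets of a graph on $U$, let $\nu=|U|$, and let $a$ be the largest size of a stable set. Apply Proposition~\ref{prop:system} with $k=1$, $b=\nu$ and $m=\lceil\nu/(p-1)\rceil+1$, and use the objective $H$. Then, $n=\Theta(\nu^2)$ and $\OPT\ge\beta a$. By Eq.~\ref{eq:softmin}, every independent $S$ provides a stable set $S_j$ with $\beta|S_j|+\ln m\ge H(S)$. Replacing it with a single vertex if it is empty, we get a stable set of size at least $H(S)/(\beta+\ln m)$. The factor $n^{-1/2+\varepsilon}$ would make this size $\Omega(a\nu^{-1+2\varepsilon}/\log\nu)$, which exceeds $a\nu^{-1+\varepsilon}$ for large $\nu$.
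\end{proof}

\xhdr{Remarks} Hiding a random feasible set from an independence oracle is a standard technique; see, e.g.,~\cite{fhk}. Concave functions of item counts also appear in the instances of Zhang et al.~\cite{zhang}, who use means of two counts to mislead the greedy algorithm on a partition matroid. What defeats all algorithms here is the combination of a soft minimum of many counts with the disjunctive constraint of Proposition~\ref{prop:system}.

\section{Conclusions}

We have determined how well weakly submodular functions can be maximized over $p$-systems of large rank. A slight relaxation of submodularity and a slight relaxation of the matroid constraint each preserve a constant approximation factor, but together they reduce the optimal factor to $\Theta(\sqrt{\log r/r})$. In particular, the order $1/\sqrt r$ found by Gatmiry and Gomez-Rodriguez is within $\Theta(\sqrt{\log r})$ of the best that any efficient algorithm can achieve on this class.

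Several questions remain. Our bounds do not determine the dependence on $p-1$ and $1-\gamma$ as these tend to zero, nor the optimal factor when $r$ is small compared with $p/\gamma$. Moreover, it would be interesting to know whether Theorem~\ref{thm:hard} is also tight for $k\gg\log r$, that is, whether $n^{O(k)}$ queries suffice for a factor of order $\sqrt{k/r}$.

\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Since the arrival times are memoryless, every set function $g$ satisfies
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm ds}\E g(X_s)=\sum_{v\in N}y_v\,\E[g(X_s+v)-g(X_s)].
\end{equation}
If $X_s$ has low value and is not a value cut, the $y$-weighted sum of the marginal gains at $X_s$ is large. We must exclude that this sum comes from a few huge gains, or from items blocked by the seed. To this end, we apply Eq.~\ref{eq:jump} along a bounded number of time scales.

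Suppose, for a contradiction, that $\PP(F(X_q)\ge2\tau)\le\delta$. Let
\[
\Lambda=\delta^{-1/2},\qquad L=\Lambda^2\tau,\qquad g=\min\{F,L\},\qquad G(s)=\E g(X_s).
\]
Then, $G$ is nonnegative and nondecreasing, and $G(q)\le2\tau+\delta L=3\tau$. Let $J\ge2$ be the least integer with $\Lambda^{J-1}\ge r$. Since $\ln\Lambda\ge d/25$ and $\ln r\le84d$, we have $J\le2101$.

\xhdr{Choosing the time scales} Let $t_0=0$ and $t_J=q$. For $1\le j<J$, let $a_j=q\Lambda^{j-J}$ and use the mean value theorem to choose $t_j\in[a_j,2a_j]$ with $G'(t_j)\le3\tau/a_j$. These times are increasing, and
\begin{equation}\label{eq:times}
t_{j+1}G'(t_j)\le6\Lambda\tau\qquad\text{for }0\le j<J.
\end{equation}
For $j\ge1$, this holds because $t_{j+1}\le2\Lambda a_j$. For $j=0$, it holds because $t_1\le2/r$ and, by (b) and Eq.~\ref{eq:derivative}, $G'(0)\le r\tau/2$. Define
\[
W=\sum_{j=0}^{J-1}\ \sum_{v\in X_{t_{j+1}}\setminus X_{t_j}}\big(g(X_{t_j}+v)-g(X_{t_j})\big).
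\]
Given $X_{t_j}$, an item $v\in N\setminus X_{t_j}$ arrives by time $t_{j+1}$ with probability at most $y_vt_{j+1}$. Thus, Eqs.~\ref{eq:derivative} and~\ref{eq:times} give $\E W\le6J\Lambda\tau$. By Markov's inequality, the event
\[
\mathcal E=\{F(X_q)<2\tau\text{ and }W\le48J\Lambda\tau\}
\]
has probability at least $7/8-\delta$.

\xhdr{Bounding the marginal gains} Assume that $\mathcal E$ holds, and let $K=49J\Lambda\gamma^{-J}\tau$. Our convention on $C$ gives $K+2\tau<L$. Each term of $W$ is at most $K$, so the truncation at $L$ is inactive in it and the term equals $\rho_v(X_{t_j})$. For $s\in[t_{J-1},q]$, we apply Eq.~\ref{eq:jump} to each of the $J$ inclusions in $Z=X_{t_0}\subseteq\dots\subseteq X_{t_{J-1}}\subseteq X_s$, and obtain
\[
\rho_v(X_s)\le\gamma^{-J}\big(\rho_v(Z)+W\big)\qquad\text{for all }v\in V.
\]
For $v\in N$, this is at most $K$ by (b), and so
\begin{equation}\label{eq:untruncated}
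g(X_s+v)-g(X_s)=\rho_v(X_s).
\end{equation}
For $v\in\spn(Z)$, weak submodularity at $\emptyset$ together with (a) and (b) gives $\rho_v(Z)\le F(Z+v)\le2M^2\tau/\gamma$. In addition, $W\le M^2\tau$. Therefore, by (a) and Eq.~\ref{eq:scales},
\begin{equation}\label{eq:blocked}
\sum_{v\in\spn(Z)}y_v\rho_v(X_s)\le4pM^2\cdot3M^2\gamma^{-J-1}\tau\le2^{-7d}\gamma^{-J}\omega\le\frac{\gamma\omega}8.
\end{equation}

\xhdr{Deriving the contradiction} Let $s$ be uniform in $[0,q]$. With probability at least $7/8-\delta-2/\Lambda-1/4\ge1/2$, the event $\mathcal E$ holds, $s\ge t_{J-1}$, and $X_s$ is not a value cut. In this case, $F(X_s)<2\tau\le\omega/2$, and hence $\sum_{v\in V}y_v\rho_v(X_s)\ge\gamma\omega/4$. By Eqs.~\ref{eq:untruncated} and~\ref{eq:blocked},
\[
\sum_{v\in N}y_v\big(g(X_s+v)-g(X_s)\big)\ge\frac{\gamma\omega}8.
\]
This sum is always nonnegative. Integrating Eq.~\ref{eq:derivative} over $[0,q]$, we conclude that $G(q)\ge\gamma q\omega/16>3\tau$, a contradiction.\qed

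\section{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}

Write $\partial_vh(X)=h(X+v)-h(X\setminus\{v\})$. We use the following Lemma, proven in Appendix~\ref{app:poincare}. It gains a factor $d$ over the Poincar\'e inequality for functions that no small set can boost.

\begin{lemma}\label{lem:poincare}
Let $X\subseteq N$ contain each $v$ independently with probability $x_v\le1/2$, and let $\sigma_v^2=x_v(1-x_v)$. Let $h:2^N\to[0,1]$ be nondecreasing, with $\E[h(X\cup T)-h(X)]\le\varepsilon|T|$ for all $T\subseteq N$. Then, for every integer $d\ge1$,
\[
\Var h(X)\le\sum_{v\in N}\sigma_v^2\Big(\frac1d\,\E(\partial_vh)^2+8^d\varepsilon^{1/3}\,\E\,\partial_vh\Big).
\]
\end{lemma}

\xhdr{The seed leaves no boosting sets} By (c) and monotonicity, $\E[f((Z\cup R_{s_j})+v)-f(Z\cup R_{s_j})]\le3/M$ for all $v\in N$ and $1\le j\le M$. The sets $Z\cup R_{s_j}$ and $X_{s_j}$ differ with probability at most $3q\,y(\spn(Z))\le12pqM^2\le1/(2M)$. As $0\le f\le2$, it follows that $\E[f(X_{s_j}+v)-f(X_{s_j})]\le4/M$. By Proposition~\ref{prop:basic}, $f$ is $\gamma$-weakly submodular, and so
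\[
\E[f(X_{s_j}\cup T)-f(X_{s_j})]\le\frac{4|T|}{\gamma M}\qquad\text{for all }T\subseteq N.
\]
We call the interval $[s_{j-1},s_j]$, and the times in it, \emph{calm} if $\E f(X_{s_j})-\E f(X_{s_{j-1}})\le8/M$. These increments add up to at most $2$, so at most $M/4$ intervals are not calm. Consequently, the calm times have measure at least $q/2$ in each of $[q,2q]$ and $[2q,3q]$. For $s$ in a calm interval $[s_{j-1},s_j]$ and a nonempty $T\subseteq N$,
\begin{equation}\label{eq:global}
\E[f(X_s\cup T)-f(X_s)]\le\E f(X_{s_j}\cup T)-\E f(X_{s_{j-1}})\le\frac{12|T|}{\gamma M}\le2^{-12d}|T|.
\end{equation}

\xhdr{A differential inequality} Let $u$ be either $u_+=\max\{f-1,0\}$ or $u_-=\max\{1-f,0\}$. The functions $u_+$ and $1-u_-$ are nondecreasing, take values in $[0,1]$, and have increments no larger than those of $f$. By Eq.~\ref{eq:global}, Lemma~\ref{lem:poincare} applies to them at every calm time $s$, as functions of $R_s\cap N$, with $x_v=1-e^{-sy_v}$ and $8^d\varepsilon^{1/3}=2^{-d}$. Let $\eta=d2^{-d}$ and
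\[
\Phi(s)=\E\big[u(X_s)^2+\eta\,u(X_s)\big]-\eta,\qquad\text{so that}\qquad\E u(X_s)^2-\eta\le\Phi(s)\le\E u(X_s)^2\le1.
\]
The function $\Phi$ is monotone, in the same direction as $u$. Since $u\ge0$, we have $|\partial_v(u^2)|\ge(\partial_vu)^2$. Moreover, $y_v(1-x_v)\ge\sigma_v^2/s$. Hence, at calm times, Eq.~\ref{eq:derivative} and Lemma~\ref{lem:poincare} give
\[
|\Phi'(s)|=\sum_{v\in N}y_v(1-x_v)\,\E\big[|\partial_v(u^2)|+\eta|\partial_vu|\big]\ge\frac ds\Var u(X_s)\ge\frac{d}{3q}\,\PP(u(X_s)=0)\,\E u(X_s)^2,
\]
where the last step uses the Cauchy--Schwarz bound $(\E u)^2\le\PP(u>0)\,\E u^2$.

Let $I$ be $[q,2q]$ or $[2q,3q]$, and suppose that $\PP(u(X_s)=0)\ge1/2$ throughout $I$. If $\Phi$ is positive on $I$, then $\ln\Phi$ is monotone and at most $0$, and its derivative has absolute value at least $d/(6q)$ on a set of measure at least $q/2$. So, in all cases, $\min_I\Phi\le e^{-d/12}$, and
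\begin{equation}\label{eq:decay}
\min_{s\in I}\E u(X_s)^2\le e^{-d/12}+\eta\le\delta.
\end{equation}

\xhdr{Crossing the threshold} If $\PP(F(X_{2q})\ge\tau)<1/2$, then Eq.~\ref{eq:decay} applies to $u_+$ on $[q,2q]$. It gives $\PP(F(X_q)\ge2\tau)\le\E u_+(X_q)^2\le\delta$, contrary to the hypothesis. Therefore, $\PP(F(X_{2q})\ge\tau)\ge1/2$, and Eq.~\ref{eq:decay} applies to $u_-$ on $[2q,3q]$. It gives $\E u_-(X_{3q})^2\le\delta$. Since $F<\tau/2$ implies $u_->1/2$, we obtain $\PP(F(X_{3q})<\tau/2)\le4\delta$.\qed

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

We follow the method of Keevash, Lifshitz, Long and Minzer~\cite{kllm}. Up to constants, Eq.~\ref{eq:hyper} below is their hypercontractive inequality, and we include their replacement argument for completeness.

Discard the items with $x_v=0$. Let $\phi_v=\mathbf 1[v\in X]-x_v$, $\phi_S=\prod_{v\in S}\phi_v$ and $\sigma_S=\prod_{v\in S}\sigma_v$. Every function $w$ of $X$ is a multilinear polynomial $w(\phi)=\sum_S\hat w(S)\phi_S$, and $\|w\|_2^2=\sum_S\hat w(S)^2\sigma_S^2$. Its iterated differences are $\partial_Sw=\sum_{T\supseteq S}\hat w(T)\phi_{T\setminus S}$.

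\xhdr{Hypercontractivity} Let $\xi_v$ be independent uniform signs. We have $|\E\phi_v^3|\le\sigma_v^2$ and $\E\phi_v^4\le\sigma_v^2$. For real $a$ and $b$, expanding and using $2|ab^3|\le a^2b^2+b^4$ gives
\[
\E(a+b\phi_v/2)^4\le a^4+2\sigma_v^2a^2b^2+\sigma_v^2b^4\le\E\big(a+b\sigma_v\xi_v/\sqrt3\big)^4+\sigma_v^2b^4.
\]
Applying this to one variable at a time, conditionally on the others, we obtain
\begin{equation}\label{eq:hyper}
\E\,w(\phi/2)^4\le\sum_S\sigma_S^2\,\E\big[(\partial_Sw)(\sigma\xi/\sqrt3)^4\big]\le\sum_S\sigma_S^2\|\partial_Sw\|_2^4,
\end{equation}
where $\sigma\xi=(\sigma_v\xi_v)_v$. The last step is Bonami's inequality~\cite{bonami}, which states that $\E P(\xi/\sqrt3)^4\le(\E P(\xi)^2)^2$ for every multilinear polynomial $P$.

\xhdr{The differences of $h$ are small} Let $|S|=k\ge1$ and $\Delta=h(X\cup S)-h(X\setminus S)\in[0,1]$. The difference $\partial_Sh$ is a signed sum of $2^k$ values between $h(X\setminus S)$ and $h(X\cup S)$, half of them with each sign. So, $|\partial_Sh|\le2^k\Delta$. The variable $\Delta$ is independent of the event $X\cap S=\emptyset$, which has probability at least $2^{-k}$ and on which $\Delta=h(X\cup S)-h(X)$. Therefore, $\E\Delta\le2^kk\varepsilon$ and
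\begin{equation}\label{eq:differences}
\|\partial_Sh\|_2^2\le8^kk\varepsilon\le16^k\varepsilon.
\end{equation}

\xhdr{The low degrees carry little weight} Fix $v$, and let $\ell_v$ be the part of $\partial_vh$ of degree at most $d-1$. By Eq.~\ref{eq:differences}, $\|\partial_S\ell_v\|_2^2\le16^d\varepsilon$ for all $S$: this norm vanishes if $v\in S$ or $|S|\ge d$, and otherwise it is at most that of $\partial_{S+v}h$. We apply Eq.~\ref{eq:hyper} to $w(\phi)=\ell_v(2\phi)$, for which $\|\partial_Sw\|_2\le2^d\|\partial_S\ell_v\|_2$, and get
\[
\|\ell_v\|_4^4\le256^d\varepsilon\sum_S\sigma_S^2\|\partial_S\ell_v\|_2^2=256^d\varepsilon\sum_T2^{|T|}\hat\ell_v(T)^2\sigma_T^2\le512^d\varepsilon\|\ell_v\|_2^2.
\]
By H\"older's inequality and $0\le\partial_vh\le1$, we also have $\|\ell_v\|_2^2=\E[\ell_v\,\partial_vh]\le\|\ell_v\|_4(\E\,\partial_vh)^{3/4}$. Raising this to the fourth power and combining the two bounds yields
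\begin{equation}\label{eq:low}
\|\ell_v\|_2^2\le8^d\varepsilon^{1/3}\,\E\,\partial_vh.
\end{equation}
Finally, $\Var h=\sum_{S\ne\emptyset}\hat h(S)^2\sigma_S^2$. A term with $|S|\le d$ appears at least once in $\sum_v\sigma_v^2\|\ell_v\|_2^2$, and a term with $|S|>d$ appears more than $d$ times in $\sum_v\sigma_v^2\|\partial_vh\|_2^2$. Hence,
\[
\Var h\le\sum_v\sigma_v^2\|\ell_v\|_2^2+\frac1d\sum_v\sigma_v^2\|\partial_vh\|_2^2,
\]
and Eq.~\ref{eq:low} completes the proof.\qed

\end{document}
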